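# SUDDEN EMERGENCE OF THE FEASIBLE REGION IN SAFE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Region-wise methods for safe reinforcement learning (RL) improve the return where the current policy is safe and reduce the constraint decay function elsewhere. Their theory explains why the feasible region never shrinks, but not when it first appears. We answer this question for the exact region-wise update in deterministic environments with random hazards. On an infinite tree, each update exponentiates the time to the first violation: $N_{k+1}=\exp(N_k^{1+o(1)})$ almost surely, from every state where safety is achievable. The existing guarantee is only linear growth in $k$. In a random environment with $n$ states, the feasible region has expected size at most $n^{o(1)}$ up to an iteration $\log^* n+O(1)$. Two updates later, it misses only $o(n)$ states of the maximum feasible region. The jump occurs once the mean time to violation passes $(\ln n)^{1+o(1)}$.

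## 1 INTRODUCTION

Reinforcement learning (RL) is increasingly applied to systems in which a single failure is unacceptable. Safe RL therefore asks for a policy that never violates a state constraint. The states from which a given policy achieves this form its feasible region. Feasible policy iteration (FPI) (Yang et al., 2023) and its policy gradient descendant, feasible policy optimization (FPO) (Anonymous, n.d.), are built around this region. Inside it, they improve the return. Outside it, they reduce the constraint decay function (CDF) $\gamma^N$, where $N$ is the time to the first violation.

The theory behind these methods offers two guarantees: the feasible region never shrinks, and the CDF converges geometrically. Neither explains how learning gets started. An untrained policy may have no feasible states, and the FPO experiments show such an initial phase. Monotonicity says nothing about an empty region. Geometric convergence gives about $k$ safe steps after $k$ updates, which certifies feasibility among $n$ states only when $k$ reaches about $n$.

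In this paper, we ask when a policy that is safe almost nowhere becomes safe almost wherever possible. We study the exact update underlying FPO in environments with random transitions and hazards. We prove matching upper and lower bounds showing that each update exponentiates the time to violation. As a result, the feasible region stays negligible until iteration $\log^* n+O(1)$, where $\log^*$ is the iterated logarithm, and then appears within two updates.

## 2 RELATED WORK

**Convergence of policy iteration** Outside the feasible region, FPI is Howard's policy iteration applied to the CDF. Howard's method is a form of Newton's method (Puterman & Brumelle, 1979). It is strongly polynomial for a fixed discount factor (Ye, 2011; Scherrer, 2016) and can otherwise take exponential time, even with deterministic transitions (Zhong & Ye, 2026). Schmalz & Jain (2026) give a polynomial-time policy iteration for deciding state safety. Beyond the worst case, Christ & Yannakakis (2023) prove smoothed lower bounds, and Loff & Skomra (2024) prove a smoothed polynomial bound for a modified algorithm. These works bound the time to termination. We determine the growth law of the iterates themselves.

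**Rollout on random trees** The closest earlier analysis we know is that of the breakthrough problem (Bertsekas, 2005), where one rollout step improves the chance of crossing a tree with randomly blocked arcs. Repeating this step gives iterated rollouts (Yan et al., 2004) and nested Monte Carlo search (Cazenave, 2009). We borrow their recursive evaluation procedure and its standard polynomial cost bound. Our results concern an unbounded number of improvement steps, where the successive policies are strongly dependent. To our knowledge, the exponentiation law and the $\log^* n$ emergence time are new.

## 3 PRELIMINARIES

### 3.1 PROBLEM STATEMENT

We consider deterministic dynamics $x_{t+1}=f(x_t,u_t)$ with actions $u\in\{1,\dots,m\}$, where $m\ge2$. Each state is independently labeled a *hazard* with probability $p\in(0,1)$ and *safe* with probability $q=1-p$. Visiting a hazard violates the constraint.

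**Definition 1** (Random environments). *In the tree environment, the states are the finite words over $\{1,\dots,m\}$, the root $o$ is the empty word, and $f(x,u)=xu$. In the $n$-state environment, the values $f(x,u)$ are independent and uniform on $\{1,\dots,n\}$, and independent of the labels.*

We fix $m$ and $p$ throughout and assume $mq>1$. Otherwise, almost surely no infinite safe path exists in the tree.

### 3.2 FEASIBLE REGION AND REGION-WISE UPDATE

**Definition 2** (Feasible region). *Let $N^\pi(x)\in\{0,1,\dots,\infty\}$ be the first time at which the trajectory of a deterministic policy $\pi$ from $x$ is at a hazard. The CDF is $F^\pi=\gamma^{N^\pi}$, where $0<\gamma<1$, and the feasible region is $\mathrm X^\pi=\{x: N^\pi(x)=\infty\}$.*

Let $N^*=\sup_\pi N^\pi$. The maximum feasible region is $\mathrm X^*=\{x:N^*(x)=\infty\}$, and we call its states *viable*. By standard branching process theory, the root of the tree is viable with probability $1-\zeta$, where $\zeta$ is the unique solution in $(0,1)$ of $\zeta=p+q\zeta^m$. Strict convexity gives

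$$mq\zeta^{m-1}<1,\qquad p+qz^m<z\quad\text{for }\zeta<z<1. \tag{1}$$

**Definition 3** (Region-wise update). *Let $\pi_0\equiv1$. Inside $\mathrm X^{\pi_k}$, the policy $\pi_{k+1}$ maximizes the action value of $\pi_k$ among actions that stay in $\mathrm X^{\pi_k}$. Outside it, $\pi_{k+1}(x)$ minimizes $F^{\pi_k}(f(x,u))$, with ties going to the smallest $u$.*

Write $N_k=N^{\pi_k}$. All permitted choices inside the region keep the time to violation infinite. Hence $N_k$ depends on neither the rewards nor $\gamma$, and we may compute it using

$$\pi_{k+1}(x)=\min\operatorname*{arg\,max}_u N_k(f(x,u))\quad\text{for all }x. \tag{2}$$

On the tree, a quantity written without an argument is evaluated at the root. We write $\mu_k=\mathbb E[N_k]$ for the mean time to violation on the tree.

## 4 METHODS

### 4.1 NESTED ROLLOUTS

We control the dependence between policies by revealing only the labels needed to evaluate them.

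**Definition 4** (Nested rollout). *The procedure $\mathrm{Roll}_k(x)$ walks from $x$, reading the label of each node it visits. At a safe node $y$, it moves to $y1$ if $k=0$. If $k\ge1$, it calls $\mathrm{Roll}_{k-1}(yu)$ for every $u$ and moves according to (2). At a hazard, it returns the number of moves, which is $N_k(x)$.*

Let $\mathcal E_k(x)$ be the set of nodes read, including in subcalls. Put $C_k(x)=|\mathcal E_k(x)|$ and $S_k=\mathbb E[C_k]$. When a node is first read, its subtree is independent of everything read before. A rare configuration is therefore encountered at exactly its natural frequency per node read, however strongly the policy selects its path.

### 4.2 GROWTH OF THE TIME TO VIOLATION

**Theorem 1.** *In the tree environment, every $\mu_k$ is finite, and as $k\to\infty$,*

$$\mu_{k+1}=\exp\big(\mu_k^{1+o(1)}\big),\qquad \log^*\mu_k=k+O(1).$$

*Almost surely, if the root is viable, then $N_k=\mu_k^{1+o(1)}$, and hence*

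$$N_{k+1}=\exp\big(N_k^{1+o(1)}\big).$$

*Proof Sketch.* Policy $\pi_{k+1}$ fails only at the end of a corridor from which $\pi_k$ sees no good exit. Such a corridor is roughly as long as $\pi_k$ can see, so it is exponentially rare. Conversely, hazards surround everything that $\pi_k$ has seen with exponentially small but positive probability. These arguments bound $\mu_k$ between two towers of exponentials whose heights differ by a constant. To close the gap, we show that the policy repeatedly enters fresh subtrees. This makes being close to the mean on a logarithmic scale self-perpetuating, and a zero-one argument extends it to every viable state. See Appendices A.1–A.3 for the complete proof. $\square$

On the tree, the CDF at a viable state thus decays like the reciprocal of a tower of height $k+O(1)$. Yet the feasible region is almost surely empty at every iteration.

### 4.3 EMERGENCE OF THE FEASIBLE REGION

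A finite environment eventually runs out of corridors long enough to trap the policy.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and let $k=k(n)$. In the $n$-state environment, as $n\to\infty$:*

*1. If $\mu_k\le(\ln n)^{1-\epsilon}$, then $\mathbb E|\mathrm X^{\pi_{k+1}}|\le n^{o(1)}$.*

*2. If $\mu_k\ge(\ln n)^{1+\epsilon}$, then $\mathbb E|\mathrm X^{\pi_{k+1}}|=(1-\zeta+o(1))n$ and $\mathbb E|\mathrm X^*\setminus \mathrm X^{\pi_{k+1}}|=o(n)$.*

*Proof Sketch.* In the first case, a rollout almost always finds a violation before reading any state twice. In the second, a long but finite trajectory requires a corridor of length a large multiple of $\ln n$, and with high probability none exists. See Appendix A.4 for the complete proof. $\square$

**Corollary 1.** *There is a deterministic sequence $k_n=\log^*n+O(1)$ such that*

$$\mathbb E|\mathrm X^{\pi_{k_n}}|\le n^{o(1)},\qquad \mathbb E|\mathrm X^*\setminus \mathrm X^{\pi_{k_n+2}}|=o(n).$$

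To see this, let $k_n$ be the first $k$ with $\mu_k\ge\sqrt{\ln n}$. Theorem 1 gives $k_n=\log^*n+O(1)$ and $\mu_{k_n+1}\ge(\ln n)^2$ for large $n$. Apply Theorem 2 at $k_n-1$ and $k_n+1$.

## 5 EXAMPLE

Our theorems are asymptotic, but the effect is visible in the first update.

**Proposition 1.** *For $m=2$, we have $\mu_0=q/p$ and $\mu_1=\prod_{j\ge1}(1-q^j)^{-1}-1$.*

*Proof.* We have $\mathbb P(N_0\le i)=1-q^{i+1}$, which gives $\mu_0$. Along the path $(x_t)$ of $\pi_1$, put $Z_t=N_0(x_t)$. The subtree of the second child is unread on arrival, so $Z_0=\xi_0$ and $Z_{t+1}=\max\{Z_t-1,\xi_{t+1}\}$, where the $\xi_t$ are independent copies of $N_0$. Continue this recursion after hitting zero. The return time to zero has the law of $1+N_1$, and $\mathbb P(Z_t=0)=\prod_{i=0}^t(1-q^{i+1})$. By the renewal theorem, this product tends to $1/(1+\mu_1)$. $\square$

With 10% hazards, one update raises the mean time to violation from $9$ to about $7.8\times10^5$.

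## 6 CONCLUSION

This paper determines how the feasible region emerges in random deterministic environments. Each exact region-wise update exponentiates the time to violation, and the region appears within two updates at iteration $\log^*n+O(1)$. Before that point, the size of the region reveals almost nothing about the progress being made. Our results do not cover stochastic transitions, or the small policy steps, learned critics and positive feasibility threshold used in practical FPO.

## REFERENCES

Anonymous. Feasible policy optimization for safe reinforcement learning. Manuscript, n.d.

D. P. Bertsekas. *Dynamic Programming and Optimal Control*, Vol. I, 3rd ed. Athena Scientific, 2005.

T. Cazenave. Nested Monte-Carlo search. *IJCAI*, 2009.

M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. *STOC*, 2023.

B. Loff and M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024.

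M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 1979.

B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 2016.

J. Schmalz and C. Jain. Algorithms for deciding the safety of states in fully observable non-deterministic problems. arXiv:2603.15282, 2026.

X. Yan, P. Diaconis, P. Rusmevichientong, and B. Van Roy. Solitaire: Man versus machine. *NeurIPS*, 2004.

Y. Yang, Z. Zheng, S. E. Li, et al. Feasible policy iteration for safe reinforcement learning. arXiv:2304.08845, 2023.

Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011.

H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes. arXiv:2609.40147, 2026.

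## A PROOFS

Using (1), fix $\delta>0$ such that

$$\sigma:=mq(\zeta+2\delta)^{m-1}<1.$$

In particular, $\zeta+2\delta<1$. The positive constants $c,K$ depend only on $m,p$ and may change between uses. Put $Q_k(L)=(m(L+1))^{k+1}$ and $\mathcal E_{-1}=\emptyset$.

Let $\mathbb T_x$ be the subtree rooted at $x$. For an event $A$ about labeled trees, $x\in A$ means that $\mathbb T_x$ satisfies $A$. A policy's path ends at its first hazard. The *side children* of a path $x_0,\dots,x_\ell$ are the $(m-1)\ell$ nodes $x_tu\ne x_{t+1}$ with $t<\ell$. Their subtrees are disjoint. We repeatedly use that, at any stopping time of an adaptive reading procedure, the unread labels retain their product distribution.

### A.1 PROOF OF ROLLOUT PROPERTIES

**Lemma 1.** *In both environments, every safe state satisfies*

$$N_{k+1}(x)\ge1+\max_uN_k(f(x,u))\ge N_k(x).$$

*Moreover, $N_k\ge\min\{k+1,N^*\}$ at every state.*

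*Proof.* Along a path of $\pi_{k+1}$, the value $N_k$ drops by at most one per step, and it is zero at a hazard. Thus $N_{k+1}\ge N_k$. Applying this at the successor of $x$ gives the first inequality, and the second holds because $\pi_k(x)$ is one of the actions. The last claim follows by induction on $k$. $\square$

**Lemma 2.** *On any labeled tree:*

*(a) If $N_k(x)<\infty$, then $\mathrm{Roll}_k(x)$ halts, the deepest node of $\mathcal E_k(x)$ lies $N_k(x)$ levels below $x$, and $C_k(x)\le Q_k(N_k(x))$.*

*If all rollouts of level below $k$ halt, then also:*

*(b) $\mathcal E_{k-1}(x)\subseteq\mathcal E_k(x)$. For safe $x$, the set $\mathcal E_k(x)\cap\mathbb T_{xu}$ equals $\mathcal E_k(xu)$ if $u=\pi_k(x)$, and equals $\mathcal E_{k-1}(xu)$ otherwise.*

*(c) If $\mathcal E_k(x)=\mathcal E_{k-1}(x)$, then $x$ is not viable.*

*Proof.* (a) The case $k=0$ is immediate. For $k\ge1$, there are $mN_k(x)$ subcalls. By Lemma 1, a subcall starting at depth $t+1$ returns at most $N_k(x)-t-1$. The claims follow by induction, since $1+mLQ_{k-1}(L)\le Q_k(L)$.

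(b) For safe $x$,

$$\mathcal E_k(x)=\{x\}\cup\bigcup_u\mathcal E_{k-1}(xu)\cup\mathcal E_k(x\pi_k(x)).$$

The same identity at level $k-1$ and induction give $\mathcal E_{k-1}(x)\subseteq\{x\}\cup\bigcup_u\mathcal E_{k-1}(xu)$. Both claims follow.

(c) We induct on $|\mathcal E_k(x)|$, for all $k$ at once. The hypothesis forces $k\ge1$. A hazard is not viable, so let $x$ be safe and put $a=\pi_{k-1}(x)$. For $u\ne a$, part (b) gives $\mathcal E_{k-1}(xu)=\mathcal E_{k-2}(xu)$. Hence $k\ge2$, and $N_{k-1}(xu)=N_{k-2}(xu)$ by (a). Only the value of action $a$ can have increased, so $\pi_k(x)=a$. Then (b) gives $\mathcal E_k(xa)=\mathcal E_{k-1}(xa)$. By induction, no child of $x$ is viable. $\square$

Suppose all rollouts of level at most $k$ halt. We can reveal the path $(x_t)$ of $\pi_{k+1}$ *step by step*, declaring the nodes known at time $t$ to be

$$\mathcal K_t=\mathcal E_k(x_0)\cup\bigcup_{i<t}\bigcup_u\mathcal E_k(x_iu).$$

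Their labels determine $x_0,\dots,x_t$, and $\bigcup_t\mathcal K_t=\mathcal E_{k+1}(x_0)$. Lemma 2(b) and induction on $t$ give

$$\mathcal K_t\cap\mathbb T_{x_t}=\mathcal E_k(x_t). \tag{3}$$

**Lemma 3.** *Let $\mathcal E$ be the set read by an adaptive procedure that starts at the root and reads a node only after its parent. For every nonnegative function $g$ of a labeled tree,*

$$\mathbb E\sum_{v\in\mathcal E}g(\mathbb T_v)=\mathbb E|\mathcal E|\cdot\mathbb E[g]. \tag{4}$$

*For integers $0\le T\le L$,*

$$\mathbb P(T\le N_k\le L)\le\min\{m^{L-T+1},Q_k(L)\}\,\mathbb P(N_k=T), \tag{5}$$

*and, if $S_k<\infty$,*

$$\mathbb P(N_k>L)\le S_ke^{-L/S_k}. \tag{6}$$

*Proof.* The event $v\in\mathcal E$ depends only on labels outside $\mathbb T_v$. Summing over $v$ proves (4), which is a form of Wald's identity.

If $T\le N_k\le L$, the path of $\pi_k$ contains a node with $N_k=T$. This node has depth at most $L-T$ and is among the first $Q_k(L)$ nodes read. A union bound and (4) give the two bounds in (5).

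Let $\psi(L)=\mathbb E(N_k-L)_+$. Exactly $(N_k-L)_+$ nodes on the path have $N_k>L$, so (4) gives

$$\psi(L)\le S_k\mathbb P(N_k>L)=S_k(\psi(L)-\psi(L+1)).$$

Therefore $\mathbb P(N_k>L)\le\psi(L)\le(1-1/S_k)^L\mu_k$. Since $\mu_k\le S_k$, this proves (6). $\square$

### A.2 PROOF OF GROWTH BOUNDS

Call $R\ge1$ *$k$-admissible* if $\mathbb E[C_k\mathbb I[C_k>R]]\le1/(8m)$.

**Lemma 4.** *Every $S_k$ is finite. If $R$ is $k$-admissible, then $S_{k+1}\le e^{KR}$. Moreover, the expected number $D_\ell$ of nodes read by $\mathrm{Roll}_{k+1}(o)$ in its first $\ell$ moves satisfies*

$$D_\ell\le2+2mR\,\mathbb E\min\{N_{k+1},\ell\}. \tag{7}$$

*Proof.* We have $S_0=1/p$. If $S_k<\infty$, an admissible $R$ exists, so it suffices to prove the bounds under this assumption.

Put $\nu=\min\{N_{k+1},\ell\}$. There are $m\nu$ subcalls, started at distinct nodes that are read. By (4), those of cost above $R$ contribute at most $D_\ell/(8m)$ in expectation. Thus

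$$D_\ell\le1+mR\,\mathbb E\nu+D_\ell/(8m).$$

Since $D_\ell\le1+m^{\ell+1}S_k<\infty$, this proves (7).

Call $t\in\{1,\dots,\nu\}$ *light* if $C_k(x_t)\le R$. Since $\mathbb P(C_k>R)\le1/(8mR)$, (4) and (7) bound the expected number of other times by $(1+\mathbb E\nu)/4$.

At a light time, (3) shows that at most $R$ nodes of $\mathbb T_{x_t}$ are known. With conditional probability at least $p^{mR}$, all their unknown children are hazards. In that case, $N_{k+1}(x_t)\le R$, which holds at no more than $R+1$ nodes of the path. Hence

$$\mathbb E\nu-(1+\mathbb E\nu)/4\le(R+1)p^{-mR}.$$

Substitute this into (7) and let $\ell\to\infty$. $\square$

Write $\exp^{(j)}$ and $\ln^{(j)}$ for $j$-fold iterates.

**Lemma 5.** *There is an integer $k_1$ such that $\mu_k\ge\exp^{(k-k_1)}(1)$ for all large $k$.*

*Proof.* Let $G_k(T)=\mathbb P(N_k\le T)$. If $N_{k+1}=T$, the first $T$ nodes of the path of $\pi_{k+1}$ are safe, and all its side children have $N_k\le T$ by Lemma 1. A union bound over paths gives

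$$\mathbb P(N_{k+1}=T)\le\big(mqG_k(T)^{m-1}\big)^T\le\sigma^T\quad\text{if }G_k(T)\le\zeta+\delta. \tag{8}$$

Take $k_0$ large and put $T_{k_0}=k_0$. Lemma 1 gives $G_{k_0}(T_{k_0})\le\zeta$. Let $T_{k+1}$ be the largest integer $L\ge T_k$ with

$$\min\{m^{L-T_k+1},Q_{k+1}(L)\}\le\sigma^{-T_k/2}.$$

The first term gives $T_{k+1}\ge(1+c)T_k$, so $\sum_{k\ge k_0}\sigma^{T_k/2}\le\delta$ for large $k_0$. By (5), (8) and induction,

$$G_{k+1}(T_{k+1})\le G_k(T_k)+\sigma^{T_k/2}\le\zeta+\delta.$$

Thus $\mu_k\ge\delta T_k$. The second term gives $T_{k+1}\ge\sigma^{-T_k/(2k+4)}/m-2$. Since $T_k$ grows at least geometrically, $\sqrt{T_{k+1}}\ge\exp\sqrt{T_k}$ for all large $k$. The claim follows. $\square$

From here to the end of Appendix A.3, $k$ is sufficiently large. Lemma 5 gives $k=o(\ln S_k)$. For $L\ge S_k(\ln S_k)^2$, Lemma 2(a) and (6) therefore yield

$$\mathbb E\big[C_k^2\,\mathbb I[N_k>L]\big]\le\sum_{j\ge\lfloor L\rfloor}Q_k(j+1)^2S_ke^{-j/S_k}\le e^{-L/(2S_k)}, \tag{9}$$

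because $Q_k(j+1)^2S_k^3\le e^{j/(4S_k)}$ throughout the sum. As $C_k\ge1$, this also bounds $\mathbb P(N_k>L)$.

We next place an auxiliary scale far above $S_k$ and far below $S_{k+1}$. It will absorb all later losses.

**Lemma 6.** *There is a sequence with $W_{k+1}=e^{W_k}$ such that $S_k^{k^2}\le W_k\le S_{k+1}^{1/k^2}$.*

*Proof.* We have $Q_k(S_k^2)\le S_k^{3k}$, so $S_k^{3k}$ is $k$-admissible by (9). Put $y_k=S_k^{k^2}$. Lemma 4 gives

$$\ln y_{k+1}\le K(k+1)^2S_k^{3k}\le y_k.$$

Hence $\ln^{(k-k_1)}y_k$ is eventually nonincreasing. By Lemma 5, it has a limit $a\ge1$.

Set $W_k=\exp^{(k-k_1)}(a+1/2)$. Eventually $y_k\le W_k$, while

$$y_{k+1}\ge\exp^{(k-k_1)}(e^a)\ge\exp^{(k-k_1)}(a+3/2).$$

The exponential at least doubles differences on $[1,\infty)$, so $\ln\ln y_{k+1}-\ln\ln W_k\ge2^{k-k_1-2}$. Thus $y_{k+1}\ge W_k^{k^2(k+1)^2}$, as required. $\square$

**Lemma 7.** *The number $R_k=S_kW_{k-1}^{3k}=S_k^{1+o(1)}$ is $k$-admissible. Consequently,*

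$$\ln S_{k+1}\le S_k^{1+o(1)},\qquad \mu_k=S_k^{1-o(1)}. \tag{10}$$

*Proof.* Put $W=W_{k-1}$ and $L=S_kW^2$. Since $\ln S_k\le W$, (9) shows that the event $N_k>L$ contributes at most $e^{-W^2/2}$ to $\mathbb E[C_k]$.

If $N_k\le L$ and every node read has $N_{k-1}\le W^2$, then $C_k\le1+mLQ_{k-1}(W^2)\le R_k$.

By (4) and (9), some node read has $N_{k-1}>W^2$ with probability at most $S_ke^{-W^{3/2}}$. On $N_k\le L$, this case contributes at most

$$Q_k(L)S_ke^{-W^{3/2}}\le W_ke^{-W^{3/2}}=e^{W-W^{3/2}}.$$

Both contributions tend to zero, proving admissibility. Lemma 4 now gives $\ln S_{k+1}\le KR_k$ and $S_{k+1}\le2+2mR_k\mu_{k+1}$. Since $R_k\le W_k=S_{k+1}^{o(1)}$, (10) follows. $\square$

### A.3 PROOF OF THE EXPONENTIATION THEOREM

Define

$$s_k=\lfloor\sqrt{W_{k-1}}\rfloor,\qquad \tau_k=\lfloor S_k/W_{k-1}^6\rfloor=S_k^{1-o(1)}.$$

Let $\lambda_k$ be the least integer with $\mathbb P(N_k>\lambda_k)\le S_k^{-3}$. Then

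$$1\le\lambda_k\le S_k^2,\qquad \mathbb P(N_k\ge\lambda_k)>S_k^{-3},\qquad \mathbb P(C_{k-1}>s_k)\le S_k^{-10}. \tag{11}$$

The first two statements follow from the definition and (9). For the third, $Q_{k-1}(S_{k-1}^3)\le s_k$, while (9) and (10) give $\mathbb P(N_{k-1}>S_{k-1}^3)\le e^{-S_{k-1}^2/2}\le S_k^{-10}$.

**Definition 5** (Active and open nodes). *The $k$-alternatives of a safe node $x$ are its children other than $x\pi_k(x)$. The node is $k$-active if some alternative $w$ has $\mathcal E_k(w)\ne\mathcal E_{k-1}(w)$. It is $k$-open if, in addition, $N_k(x)\le\lambda_k$ and every alternative has $C_{k-1}\le s_k$.*

Both properties are determined by the labels on $\mathcal E_k(x)$. Indeed, these include the labels on $\mathcal E_{k-1}(w)$, so we can run $\mathrm{Roll}_k(w)$ until it halts or first requests another node. By (3) and Lemma 2(b), $x_t$ is $k$-active exactly when $\mathcal K_{t+1}\ne\mathcal K_t$.

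**Lemma 8** (Entering a fresh subtree). *Let $A\subseteq\{N_k\ge\lambda_k\}$. Condition on the labels on $\mathcal E_k(x)$, and suppose $x$ is $k$-open. With probability at least $W_k^{-1/2}\mathbb P(A)$, the path of $\pi_{k+1}$ from $x$ is at a node in $A$ after exactly $2s_k+1$ steps.*

*Proof.* Write $s=s_k$. Choose an alternative $w$ witnessing activity. Let $v$ be the first node outside $\mathcal E_{k-1}(w)$ requested by $\mathrm{Roll}_k(w)$. It lies at most $s$ levels below $w$. Let $y=v1\cdots1$ lie exactly $2s$ levels below $w$. Require that:

1. For every alternative $w'$, all unknown children of nodes in $\mathcal E_{k-1}(w')$, except $v$, are hazards.
2. The nodes from $v$ to the parent of $y$ are safe, and their children with index at least two are hazards.
3. $y\in A$.

The first two conditions prescribe at most $(m^2+2m)s$ unknown labels outside $\mathbb T_y$. Hence all three hold with probability at least $e^{-Ks}\mathbb P(A)\ge W_k^{-1/2}\mathbb P(A)$.

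On this event, $y$ is the only safe node $2s$ levels below $w$ that is reachable through safe nodes. A rollout that reads a safe node also reads its first child. Thus $\mathrm{Roll}_k(w)$ reads $v,\dots,y,y1$. Lemmas 1 and 2(a) give $N_{k+1}(w)\ge N_k(w)>2s$, so the paths of both $\pi_k$ and $\pi_{k+1}$ from $w$ pass through $y$. In particular,

$$N_k(w)=2s+N_k(y)>\max\{s,\lambda_k\}.$$

The other alternatives have $N_k\le s$, and $N_k(x\pi_k(x))<\lambda_k$. Therefore $\pi_{k+1}$ moves from $x$ to $w$. $\square$

**Lemma 9.** *We have*

$$\mathbb P(N_k\ge\lambda_k,\ N_{k+1}<\tau_{k+1})\le W_k^{-5}, \tag{12}$$

$$\mathbb P(N_k\ge\lambda_k,\ N_{k+1}\ge\tau_{k+1})\ge W_k^{-1/2}. \tag{13}$$

*Proof.* Let $\Lambda$ count the $k$-active nodes on the path of $\pi_{k+1}$. Every node of $\mathcal E_{k+1}\setminus\mathcal E_k$ is read by a subcall made at an active node. Separating subcalls of cost above $R_k$ and applying (4), we get

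$$S_{k+1}\le S_k+mR_k\,\mathbb E\Lambda+S_{k+1}/(8m).$$

Thus $\mathbb E\Lambda\ge S_{k+1}/(2mR_k)$. By (4) and (11), the expected number of these nodes that are not open is at most $S_{k+1}(S_k^{-3}+S_k^{-10})$. Since $R_k=S_k^{1+o(1)}$, the expected number of open nodes on the path is at least $S_{k+1}/S_k^2$.

Let $A$ be the event in (12). The path contains at most $\tau_{k+1}$ nodes in $A$. By (3), Lemma 8 applies at each open time. Summing over time gives

$$\tau_{k+1}\ge\frac{S_{k+1}}{S_k^2}\,W_k^{-1/2}\,\mathbb P(A)\ge\frac{S_{k+1}}{W_k}\,\mathbb P(A).$$

This proves (12). Subtracting it from $\mathbb P(N_k\ge\lambda_k)>S_k^{-3}$ proves (13). $\square$

The next lemma replaces (8) when good exits are only known to occur with small probability.

**Lemma 10.** *Let $b,\ell\ge1$ be integers, and put $\beta=W_{k-1}^{-1/2}\,\mathbb P(N_{k-1}\ge\lambda_{k-1},\,N_k\ge b)$. Along the path of $\pi_{k+1}$ from the root,*

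$$\mathbb P\big(N_{k+1}\ge\ell,\ \ N_k(x_t)<b\text{ for all }t\le\ell\big)\le2e^{-c\beta\ell}.$$

*Proof.* Call a node $z$ *promising* if, given the labels on $\mathcal E_{k-1}(z)$, the probability that $N_k(z)\ge b$ is at least $\beta$.

*Step 1: A node is promising with probability at least $1-\zeta-\delta$.* If the root is viable, Lemma 2(c) shows that the path of $\pi_k$ has a first $(k-1)$-active node $x$. When it is reached, the known set is still $\mathcal E_{k-1}(o)$. The labels on that set therefore determine whether $x$ exists, where it is, and whether it is $(k-1)$-open.

By (3), $\mathcal E_{k-1}(x)\subseteq\mathcal E_{k-1}(o)$. So $N_{k-1}(x)\le N_{k-1}(o)$, and the children of $x$ belong to $\mathcal E_{k-1}(o)$. Hence $x$ is open unless $N_{k-1}(o)>\lambda_{k-1}$ or some node of $\mathcal E_{k-1}(o)$ has $C_{k-2}>s_{k-1}$. By (4) and (11), these exceptions have probability at most $S_{k-1}^{-3}+S_{k-1}^{-9}\le\delta$. When $x$ is open, Lemma 8 at level $k-1$, with $A=\{N_{k-1}\ge\lambda_{k-1},\,N_k\ge b\}$, shows that the root is promising.

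*Step 2: Every long safe path has many promising side children.* For a path of length $\ell$ from the root, let $J$ count its promising side children. Sum $\delta^J$ over all such paths whose first $\ell$ nodes are safe. By independence and Step 1, the expectation of this sum is at most $\sigma^\ell$. Choose $\theta>0$ with $\delta^\theta=\sqrt\sigma$. By Markov's inequality, all these paths have $J>\theta\ell$, except with probability at most $\sigma^{\ell/2}$.

*Step 3: Promising side children give separate chances.* We reveal the path of $\pi_{k+1}$ through a sequence of *trials*. The first starts at the root. Afterwards, at each $x_t$, one trial starts at each $k$-alternative in turn. A trial at $w$ reveals the path of $\pi_k$ from $w$ step by step, and *succeeds* if $N_k(w)\ge b$.

At the start of a trial at an alternative $w$, the known part of $\mathbb T_w$ is $\mathcal E_{k-1}(w)$, by (3) and Lemma 2(b). By (3) one level lower, when any trial reaches a node $z$, the known part of $\mathbb T_z$ is exactly $\mathcal E_{k-1}(z)$.

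Say that a trial *counts* if it reaches a promising node. At the first such node, its conditional probability of success is at least $\beta$. Its outcome is known before the next trial starts. Therefore, the probability that the first $j$ counting trials exist and all fail is at most $(1-\beta)^j$.

By induction on $t$, each $x_t$ with $t<\ell$ and each of its children lies on the path of a trial made before time $\ell$. Distinct side children lie on distinct trial paths, since neither is an ancestor of the other. Thus at least $J$ of these trials count. On the event in the lemma they all fail, because a success gives $N_k(x_t)\ge b$ for some $t\le\ell$. The event therefore has probability at most $\sigma^{\ell/2}+(1-\beta)^{\theta\ell}\le2e^{-c\beta\ell}$. $\square$

**Proof of Theorem 1.** Lemma 4 gives finiteness. Lemmas 5 and 6 give $\exp^{(k-k_1)}(1)\le\mu_k\le W_k$, so $\log^*\mu_k=k+O(1)$.

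*Growth of the mean.* Apply Lemma 10 with $b=\tau_k$ and $\ell=\tau_k-1$. By (13), $\beta\ge1/W_{k-1}$. If $N_{k+1}=\tau_k-1$, the event in that lemma holds by Lemma 1. Thus

$$\mathbb P(N_{k+1}=\tau_k-1)\le\exp(-S_k/W_{k-1}^8).$$

Put $L_k=\lfloor\exp(S_k/W_{k-1}^9)\rfloor$, so that $L_k\ge W_k^3$. Since $k=o(W_{k-1})$, (5) gives

$$\mathbb P(\tau_k\le N_{k+1}\le L_k)\le1/L_k. \tag{14}$$

By (13) and Lemma 1, $\mathbb P(N_{k+1}\ge\tau_k)\ge W_{k-1}^{-1/2}$. Hence $\mu_{k+1}\ge L_kW_{k-1}^{-1/2}-1$, so $\ln\mu_{k+1}\ge S_k^{1-o(1)}$. Together with (10), this proves $\mu_{k+1}=\exp(\mu_k^{1+o(1)})$.

*Exclusion of intermediate values.* Apply Lemma 10 with $b=\lambda_k$ and $\ell=\lceil W_k^2\rceil$. To bound $\beta$, consider trees that begin with $\lambda_{k-1}$ safe nodes along action 1, with hazards as side children, followed by a subtree with $N_k\ge\lambda_k$. Every $\pi_j$ follows this initial segment. By (11),

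$$\beta\ge W_{k-1}^{-1/2}(qp^{m-1})^{\lambda_{k-1}}S_k^{-3}\ge1/W_k.$$

Outside an event of probability $2e^{-cW_k}$, the inequalities $\ell\le N_{k+1}<\tau_{k+1}$ therefore imply that one of $x_0,\dots,x_\ell$ lies in the event of (12). By (7), $D_\ell\le2+2mR_k\ell\le W_k^3$. So (4) and (12) bound the probability of this by $W_k^{-2}$. Combining with (14) and $\ell\le L_k$, we obtain

$$\mathbb P(\tau_k\le N_{k+1}<\tau_{k+1})\le1/W_k. \tag{15}$$

*Almost sure growth.* Let $H$ be the event that $N_k\ge\tau_k$ for all sufficiently large $k$. For large $j$, (13), (15) and Lemma 1 give

$$\mathbb P(H)\ge W_{j-1}^{-1/2}-\sum_{k\ge j}W_k^{-1}>0.$$

By (15) and the Borel–Cantelli lemma, almost surely every node $y$ satisfies

$$N_k(y)\ge\tau_k\ \Longrightarrow\ N_{k+1}(y)\ge\tau_{k+1}$$

for all sufficiently large $k$.

Suppose the root is safe and has a child in $H$. For large $k$, the child $y$ selected by $\pi_{k+1}$ then has $N_k(y)\ge\tau_k$, so $N_{k+1}(o)\ge\tau_{k+1}$. Thus the root is in $H$. It follows that $z=1-\mathbb P(H)<1$ satisfies $z\le p+qz^m$. By (1), $z\le\zeta$. Since $H$ implies viability, the two events coincide almost surely.

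Finally, Markov's inequality and Borel–Cantelli give $N_k\le k^2\mu_k$ for all large $k$. Since $\tau_k=\mu_k^{1-o(1)}$, a viable root almost surely has $N_k=\mu_k^{1+o(1)}$. $\square$

### A.4 PROOF OF THE EMERGENCE THEOREM

Unfold the $n$-state environment from a state $x$, giving each action word the label of the state it reaches. By (2) and induction, $N_k(x)$ equals $N_k$ at the root of this labeled tree.

Run a nested rollout on the unfolding, sampling transitions and labels when they are first needed. A *collision* occurs when a newly read word leads to a state already seen. Until the first collision, the labels are independent, so the run can be coupled to a run in the tree environment. If $s$ states have been seen, the next transition collides with probability $s/n$. Below, $C_k$ and $\mathbb P_{\rm tree}$ refer to the tree environment.

**Proof of Theorem 2.** *Part 1.* If the rollout halts before a collision, its starting state is not feasible. Summing the collision probabilities gives

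$$\mathbb E|\mathrm X^{\pi_{k+1}}|\le n\sum_{i\ge1}\mathbb P_{\rm tree}(C_{k+1}\ge i)\frac{i-1}{n}\le\mathbb E[C_{k+1}^2].$$

This moment is finite for every $k$, by Lemma 2(a) and (6). For large $k$, (9) at $L=S_{k+1}^2$ bounds it by $S_{k+1}^{6(k+1)}+1$. By (10) and Lemma 5, there is therefore a constant $K_\epsilon$ such that, for all $k$,

$$\ln\mathbb E[C_{k+1}^2]\le K_\epsilon+\mu_k^{1+\epsilon}.$$

If $\mu_k\le(\ln n)^{1-\epsilon}$, the right-hand side is $o(\ln n)$.

*Part 2.* The feasible regions increase and lie in $\mathrm X^*$. We may thus assume that $k$ is the first index with $\mu_k\ge(\ln n)^{1+\epsilon}$. Then $k\to\infty$ and $k=O(\log^*n)$. Put

$$T=\left\lceil\frac{2\ln n}{\ln(1/\sigma)}\right\rceil,\qquad Q=Q_{k+1}(T)=n^{o(1)}.$$

Theorem 1 and $\mathbb P_{\rm tree}(N^*\le T)\to\zeta$ give

$$\mathbb P_{\rm tree}(N_k\le T)\to\zeta,\qquad \mathbb P_{\rm tree}(N_{k+1}\le T)\to\zeta. \tag{16}$$

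By Lemma 2(a), either event can be decided by running the rollout for at most $Q+1$ nodes.

A *corridor* is a path $x_{t+1}=f(x_t,u_t)$ of distinct states $x_0,\dots,x_T$ such that, for every $t<T$, the state $x_t$ is safe and $N_k(f(x_t,u))\le T$ for all $u\ne u_t$.

Fix $x_0$ and the actions, and reveal the path. The probability that its states are distinct and the first $T$ are safe is at most $q^T$. Now test its $(m-1)T$ side transitions in turn. Stop each test after $Q+1$ nodes, or at its first collision with any state seen so far. Apart from its initial transition, a test reads only transitions out of new states. The remaining side transitions therefore stay unread.

At most $n^{o(1)}$ states are seen in total. By (16), conditionally on earlier tests, each test collides or finds $N_k\le T$ with probability at most $\zeta+o(1)\le\zeta+\delta$. In a corridor, every test has one of these outcomes. Hence

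$$\mathbb P(\text{a corridor exists})\le n(mq)^T(\zeta+\delta)^{(m-1)T}\le n\sigma^T\le1/n.$$

If $T<N_{k+1}(x)<\infty$, the last $T$ steps of the trajectory from $x$ form a corridor, by Lemma 1. With probability at least $1-1/n$, we therefore have

$$\mathrm X^{\pi_{k+1}}=\{x:N_{k+1}(x)>T\}.$$

The coupling and (16) now give $\mathbb E|\mathrm X^{\pi_{k+1}}|=(1-\zeta+o(1))n$.

For fixed $d$, the depth-$d$ unfolding from a state has no collision with probability $1-o(1)$. Thus $\limsup_n\mathbb E|\mathrm X^*|/n\le\mathbb P_{\rm tree}(N^*>d)$, and this bound tends to $1-\zeta$ as $d\to\infty$. Since $\mathrm X^{\pi_{k+1}}\subseteq\mathrm X^*$, we conclude that $\mathbb E|\mathrm X^*\setminus\mathrm X^{\pi_{k+1}}|=o(n)$. $\square$
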